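# The Hessian at the Solution Is Enough: An Optimal Accelerated Quasi-Newton Method with a Dimension-Free Global Rate of $O(k^{-5/2})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a Quasi-Newton method for convex functions with an $L_2$-Lipschitz Hessian. After $k$ first-order oracle calls, its error is $O\big((\tau R^2+L_2R^3)/k^{5/2}\big)$. Here $R$ bounds the initial distance to a minimizer $x^*$, and $\tau$ bounds the trace of the Hessian at the single point $x^*$. Neither the dimension nor the Lipschitz constant of the gradient appears. The Accelerated Cubic Quasi-Newton method of Kamzolov, Ziu, Agafonov and Takáč has the rate $O(k^{-2})$. Later improvements either need more iterations than the dimension or restrict the Hessian at every point.

The key step is to average the tangent planes at two symmetric probes. Large observed curvature is then either explained by $\nabla^2f(x^*)$, and learned by a rank-one update, or it produces a deep cut. We also prove a lower bound for deterministic methods that matches in all parameters, without logarithmic factors. The exponent $5/2$ is optimal even if $\nabla^2f(x^*)=0$.

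## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where an oracle call returns $f(x)$ and $\nabla f(x)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|v\|_M^2=\langle Mv,v\rangle$. The letters $c,C$ and the notation $O(\cdot)$ stand for positive absolute constants.

**Assumption 1.1.** The function $f\in C^2$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We write $f^*=f(x^*)$.

**Assumption 1.2.** For some $L_2>0$ and all $x,y$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$.

We write $L_1$ for the Lipschitz constant of $\nabla f$ when it is finite. Our method does not need it.

### 1.1 Quasi-Newton Methods

Quasi-Newton (QN) methods build a preconditioner from gradient differences. Kamzolov et al. [1] placed such a matrix inside an accelerated cubic Newton method. If the matrix is $\delta$-accurate along every step, their rate is $O(\delta R^2/k^2+L_2R^3/k^3)$. Their QN updates guarantee $\delta\le L_1$, which gives
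$$f(x_k)-f^*=O\Big(\frac{L_1R^2}{k^2}+\frac{L_2R^3}{k^3}\Big).\tag{1}$$
Table 1 compares this result and later ones with ours.

**Table 1.** Gradient calls needed for accuracy $\varepsilon$. Only the dependence on $\varepsilon$ and $d$ is shown.

| Method | Reference | Curvature bound used | Complexity |
|---|---|---|---|
| Accelerated Gradient Method (AGM) | [2] | $L_1$ | $\varepsilon^{-1/2}$ |
| Accelerated Cubic L-BFGS | [1] | $L_1$ | $\varepsilon^{-1/2}$ |
| A-QNPE | [3] | $L_1$ | $\tilde O(\min\{\varepsilon^{-1/2},d^{1/5}\varepsilon^{-2/5}\})$ |
| RP-QNPE, dense Hessian | [4] | $L_1$ | $\min\{\varepsilon^{-1/2},d^{1/3}\varepsilon^{-1/3}\}$ |
| Lazy Hessians, each costing $d$ gradients | [5] | none | $\tilde O(d+d^{1/7}\varepsilon^{-2/7})$ |
| Adaptive subspace search | [6] | trace at **every** point | $\tilde O(\varepsilon^{-3/7})$ |
| **Algorithm 2** | this work | trace at $x^*$ **only** | $\varepsilon^{-2/5}$ |
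| **Lower bound** | this work | even if $\nabla^2f(x^*)=0$ | $\varepsilon^{-2/5}$ |

We make three remarks.

- For $k\le d$ and dense Hessians, the bounds of [3, 4, 5] do not improve on $k^{-2}$. This high-dimensional regime is our subject. For $k\gg d$, those methods and cutting planes can be faster than ours.
- The best earlier dimension-free rate that we know under a trace bound is $\tilde O(k^{-7/3})$ [6]. We improve the exponent and need the bound at only one point.
- The two trace assumptions can differ by a factor of order $d$. Take $f(x)=\sum_i\phi(\langle a_i,x\rangle-b_i)$ with $\sum_i a_ia_i^\top\preceq I$, $0\le\phi''\le1$, $|\phi'''|\le1$, and $\phi=0$ on $(-\infty,0]$. The trace at $x^*$ is at most the number of inequalities $\langle a_i,x\rangle\le b_i$ violated there. Elsewhere it can reach $d$.

### 1.2 Symmetric probes, or how to use the Hessian at an unknown point

We first explain the idea informally. Without strong convexity, nearly optimal points can be far from $x^*$, and their curvature can be much larger than that at $x^*$.

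Suppose the curvature at $y$ in a direction $u$ is large. Then the tangent planes at $y\pm\rho u$ have very different slopes. Both planes stay below $f$ around $x^*$. If $f$ is flat there, their average must pass far below $f^*$ at $x^*$. Its slope differs from $\nabla f(y)$ by only $O(L_2\rho^2)$, so we obtain a deep cut at little cost. If the cut is not deep, then $\nabla^2f(x^*)$ explains the observed curvature. With a rank-one update after each such observation, the trace limits how often this can happen. The method does not need to know which case occurs.

The averaged plane does not touch $f$ at $y$, and ordinary acceleration would accumulate this error. We therefore add a second momentum sequence with a shorter horizon. Balancing that horizon against the error in the slope gives the exponent $5/2$.

### 1.3 Related literature

**Inexact Hessians.** With a $\delta$-accurate Hessian at every query, the optimal rate is $\delta R^2/k^2+L_2R^3/k^{7/2}$ [7], and it can be attained without knowing the parameters [8]. Limited-memory accelerated QN methods are studied in [9]. Zhang et al. [5] use convexity and Hessian continuity to carry curvature bounds from a point where the Hessian has been computed. Our distance estimate (14) is analogous to their Lemma 4.5. In our setting, both the reference point and its Hessian are unknown.

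**Borrowed techniques.** We use the coupling of Auslender and Teboulle [10] and the momentum damping of Carmon et al. [11], which also appears in [3]. The averaged anchor in our potential resembles that of Katyusha [12]. Counting updates by a determinant is classical [13, 14], and so is halving a regularizer between restarts [15]. The lower bound uses a resisting oracle [16] and a chain divided into blocks, as in [5].

### 1.4 Contribution

- **A dimension-free $O(k^{-5/2})$ rate.** The method uses three gradients, one function value and at most one rank-one update per iteration.
- **Inexactness measured only at the solution.** The method can start from any matrix $B\succeq0$. Only $\nabla^2f(x^*)-B$ enters the rate.
- **A matching lower bound.** We determine the worst-case error of deterministic first-order methods on this class, in high dimension, up to absolute constants.

### 1.5 Organization

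Section 2 gives a method that halves a bound on the error, and Section 3 turns it into a global method. Section 4 discusses the QN approximation. Section 5 states the lower bound. All proofs are in the Appendix.

## 2 Accelerated Quasi-Newton method with symmetric probes

We begin with a normalized problem.

**Assumption 2.1.** The function $F\ge0$ is convex, and its Hessian is $\ell$-Lipschitz with $\ell\le1$. There are matrices $A\succeq M_0\succeq I$ and points $x_0,x^*$ such that
$$F(x_0)\le1,\qquad \|x_0-x^*\|_{M_0}\le D,\qquad F(x^*)\le\tfrac18,\qquad F(x^*+\xi)\le1\ \text{ whenever }\|\xi\|_A\le1 .$$

The method knows neither $A$ nor $x^*$. It uses absolute constants $\sigma\in(0,1]$, $C_1$ and $\omega\ge10$, which are fixed in Appendix A.

**Algorithm 1: Accelerated QN method with symmetric probes**

**Input:** $F,x_0,M_0,D,K$. Set
$$\alpha=\frac1{8D\sqrt K},\qquad\beta=\frac\omega K,\qquad\gamma=\frac{\alpha(1-\alpha)}\beta,\qquad x=v=r=x_0,\qquad M=M_0 .$$
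Repeat $\lceil C_1/\alpha\rceil$ times:

1. Set $z=2v-r$, $y=(1-\alpha)x+\alpha z$ and $g=\nabla F(y)$. If $g=0$, return $y$.
2. Set $G=\|g\|_{M^{-1}}$, $u=M^{-1}g/G$ and $g_\pm=\nabla F(y\pm u/K)$.
3. Compute
$$w=\tfrac K2(g_+-g_-),\qquad e=\tfrac12(g_++g_-)-g,\qquad h=\|w\|_{M^{-1}},\qquad \theta=\frac K{\max\{K,h,\sqrt G\}} .$$
4. Set $v'=v-2\theta\alpha D^2M^{-1}g$ and $x^+=x+\theta\alpha(2v'-r-x)$.
5. If $h>\max\{K,\sqrt G\}$, set $M^+=M+\sigma ww^\top/h^2$. Otherwise set $M^+=M$.
6. Set $r^+=r+2\theta\gamma(v'-r)$ and $v^+=v'-2\theta\gamma(v'-r)-\theta\alpha D^2(M^+)^{-1}e$.
7. Replace $(x,v,r,M)$ by $(x^+,v^+,r^+,M^+)$.

**Return** the iterate $x$ with the smallest value of $F$.

**Theorem 2.2.** *Let Assumption 2.1 hold, and suppose that*
$$\omega^2\le K\le D^2,\qquad \omega\ell D\le K^{5/2},\qquad \operatorname{tr}(A-M_0)\le D\sqrt K.\tag{2}$$
*Then Algorithm 1 makes $O(D\sqrt K)$ oracle calls and returns a point with $F\le\frac12$.*

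Thus the method is as fast as AGM on a $K$-smooth function, although the curvature of $F$ along the trajectory may be much larger than $K$.

## 3 Restarted Accelerated Quasi-Newton method for convex functions

We now introduce our notion of Hessian inexactness.

**Assumption 3.1.** A given matrix $B\succeq0$ is a *$(\delta,\tau)$-inexact Hessian at the solution*. This means that, for some $E\succeq0$ with $\operatorname{tr}E\le\tau$,
$$-\delta I\preceq\nabla^2f(x^*)-B\preceq\delta I+E .$$

The choice $B=0$ is always available, for example with $(\delta,\tau)=(0,\operatorname{tr}\nabla^2f(x^*))$ or $(\|\nabla^2f(x^*)\|,0)$. Define
$$f_\Delta(x)=f(x)+\frac{\Delta}{16R^2}\|x-x_0\|^2,\qquad n_\Delta(\lambda)=R\sqrt{\frac{\max\{\lambda,\lambda^{3/5}(L_2R)^{2/5}\}}\Delta}.$$

**Algorithm 2: Restarted Accelerated QN method**

1. Set $\nu=\delta+\tau+L_2R$ and $\Delta=2\nu R^2$. Take one inexact cubic step, as in [1]:
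$$x=x_0+\arg\min_s\Big\{\langle\nabla f(x_0),s\rangle+\tfrac12\langle Bs,s\rangle+\nu\|s\|^2+\tfrac{L_2}6\|s\|^3\Big\}.$$
2. Choose the smallest $\lambda\ge\delta+\Delta/R^2+L_2^{2/3}\Delta^{1/3}$ such that $\lambda n_\Delta(\lambda)\ge\tau$.
3. Apply Algorithm 1 to $F(\xi)=\big(f_\Delta(x+\sqrt{\Delta/\lambda}\,\xi)-f^*\big)/\Delta$, starting at $\xi=0$, with
$$M_0=I+B/\lambda,\qquad D=\omega R\sqrt{\lambda/\Delta},\qquad K=\omega^2\max\{1,(L_2R/\lambda)^{2/5}\}.$$
4. Let $\xi$ be its output. Replace $x$ by $x+\sqrt{\Delta/\lambda}\,\xi$, halve $\Delta$, and go to Step 2.

Algorithm 1 is unchanged when a constant is added to $F$, so $f^*$ need not be known. Put
$$\delta_k=\delta+\frac\tau k,\qquad \Lambda_k=\delta_k+\delta_k^{3/5}(L_2R)^{2/5}+\frac{L_2R}{\sqrt k}.$$

**Theorem 3.2.** *Let Assumptions 1.1, 1.2 and 3.1 hold. For every $k\ge1$, within $O(k)$ oracle calls Algorithm 2 finds a point $x$ with*
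$$f(x)-f^*\le\frac{\Lambda_kR^2}{k^2}.$$

**Corollary 3.3.** *If $\operatorname{tr}\nabla^2f(x^*)\le\tau$, then $O(k)$ calls, with $B=0$ and $\delta=0$, give*
$$f(x)-f^*\le\frac{\tau R^2}{k^3}+\frac{\tau^{3/5}L_2^{2/5}R^{12/5}}{k^{13/5}}+\frac{L_2R^3}{k^{5/2}}\le\frac{2(\tau R^2+L_2R^3)}{k^{5/2}}.$$

If $L_1$ is finite, one can also run AGM and keep the better point. The resulting rate is
$$O\big(\min\{L_1,\Lambda_k\}R^2/k^2\big),\tag{3}$$
which is never worse than (1). Unlike the method of [1], ours does not adapt to the inexactness: it takes $\delta,\tau,L_2,R$ as inputs. We have not optimized the absolute constants and make no claim about practical speed.

## 4 Quasi-Newton approximation

The vector $w$ is a central-difference estimate of $\nabla^2F(y)u$. The update $\sigma ww^\top/h^2$ is the positive term of the BFGS formula, rescaled so that it multiplies the determinant by $1+\sigma$. It does not enforce the secant equation.

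By the Sherman–Morrison formula,
$$(M^+)^{-1}=M^{-1}-\frac{\sigma}{(1+\sigma)h^2}(M^{-1}w)(M^{-1}w)^\top .$$
For diagonal $B$, an iteration after $p$ updates therefore needs $O((p+1)d)$ operations and memory. If $\tau=0$, Step 5 can be replaced by $M^+=M$ (Remark A.4), and both costs become $O(d)$.

## 5 Lower bound

**Theorem 5.1.** *Let $k\ge1$, $L_1,L_2,R>0$, $\delta,\tau\ge0$ and $d\ge Ck$. Consider any deterministic method that makes $k$ oracle calls and returns $\hat x$. There is a function with an $L_1$-Lipschitz gradient that satisfies Assumptions 1.1, 1.2 and 3.1 with $B=0$, and for which*
$$f(\hat x)-f^*\ge c\min\{L_1,\Lambda_k\}R^2/k^2 .$$

Hence (3) is optimal, including the mixed term $\delta_k^{3/5}(L_2R)^{2/5}$. We do not prove a lower bound for randomized methods.

## References

1. D. Kamzolov, K. Ziu, A. Agafonov, M. Takáč. Cubic regularization is the key! The first accelerated quasi-Newton method with a global convergence rate of $O(k^{-2})$ for convex functions. arXiv:2302.04987.
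2. Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
3. R. Jiang, A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. arXiv:2306.02212.
4. A. Mokhtari, F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608.
5. X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.
6. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
7. L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520.
8. A. Agafonov et al. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977.
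9. D. Scieur. Adaptive quasi-Newton and Anderson acceleration framework with explicit global (accelerated) convergence rates. arXiv:2305.19179.
10. A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.
11. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.
12. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
13. R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.
14. N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 2005.
15. Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. NeurIPS, 2016.
16. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

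## Appendix A. Proofs of Section 2

The proof has three parts.

- Lemmas A.1 and A.2 describe the probes and the curvature they measure.
- Lemma A.3 bounds the change of a potential in one iteration.
- A determinant bound then limits the number of iterations with $\theta<1$.

Fix an iteration. Write $|\cdot|=\|\cdot\|_M$, $|\cdot|_*=\|\cdot\|_{M^{-1}}$ and $H=\nabla^2F(y)$. Since $M\succeq I$, we have $|\cdot|_*\le\|\cdot\|\le|\cdot|$. Also $|u|=1$ and $\langle g,u\rangle=G$. By (2), $\alpha/\beta\le1/(8\omega)$ and $\beta\le1/\omega$.

Let $l$ and $l_\pm$ be the tangent affine functions of $F$ at $y$ and $y\pm u/K$. Put
$$\bar l=\tfrac12(l_++l_-),\qquad \eta=F(x^*)-\bar l(x^*)\ge0 .$$
The slope of $\bar l$ is $g+e$, and $\eta$ is the depth of the cut.

**Lemma A.1.** *We have $\|e\|\le\ell/(2K^2)$ and $\|w-Hu\|\le\ell/(2K)$. Moreover, for every $q$,*
$$-h/K^2\le\bar l(q)-l(q)-\langle e,q-y\rangle\le0,\tag{4}$$
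*and*
$$\|w\|_{A^{-1}}\le K(1+\eta).\tag{5}$$

*Proof.* The first two bounds follow from $\|g_\pm-g\mp Hu/K\|\le\ell/(2K^2)$.

The middle expression in (4) equals $\bar l(y)-F(y)$, which is nonpositive. By convexity,
$$\bar l(y)=\tfrac12\big(F(y+u/K)+F(y-u/K)\big)-\langle w,u\rangle/K^2\ge F(y)-h/K^2 .$$

For $\|\xi\|_A\le1$, average the inequalities $l_\pm(x^*\pm\xi)\le F(x^*\pm\xi)\le1$. This gives $\langle w,\xi\rangle/K\le1-\bar l(x^*)\le1+\eta$, which is (5). ∎

**Lemma A.2.** *For every $q$,*
$$\langle Hu,q-y\rangle^2\le4\big(h+1+\ell|q-y|\big)\big(F(q)-l(q)\big).$$

*Proof.* Put $p=q-y$ and $a=h+1+\ell|p|$, and note that $|Hu|_*\le h+1$. For any real $t$, the tangent inequality at $y+tu$ and the bound $F(y+tu)\ge l(y+tu)$ give
$$F(q)-l(q)\ge\langle\nabla F(y+tu)-g,\,p-tu\rangle\ge t\langle Hu,p\rangle-t^2(h+1)-\tfrac\ell2t^2|p-tu| .$$
Take $t=\langle Hu,p\rangle/(2a)$. Its absolute value is at most $|p|/2$. So the right side is at least $t\langle Hu,p\rangle-at^2=\langle Hu,p\rangle^2/(4a)$. ∎

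Define an auxiliary point $\bar x$ by $(1-\alpha)x=(1-\alpha-\beta)\bar x+\beta r$. Steps 4 and 6 give
$$(1-\alpha)(x^+-x)=\beta(r^+-r)+\theta\gamma\beta(r-x).$$
Since $\beta(r-x)=(1-\alpha-\beta)(x-\bar x)$, it follows that
$$\bar x^+=\bar x+\theta\gamma(x-\bar x).\tag{6}$$
We use the quantities
$$\Psi=F(x)+F(\bar x)+\frac{\|v-x^*\|_M^2+\|r-x^*\|_M^2}{2D^2},\qquad Y=\frac{\theta^2G^2}{16K}=\frac{|v'-v|^2}{D^2}.$$

**Lemma A.3.** *There is an absolute constant $\sigma\in(0,1]$ such that, for every $\omega\ge10$, the condition $\Psi\le4$ implies*
$$\Psi^+\le\Psi-\theta\alpha\Big(F(x)-\frac14+\frac\eta2\Big)-\frac Y4+\frac{3\alpha}\omega .$$

*Proof.* Put $q_1=(1-\alpha)x+\alpha x^*$ and $q_2=(1-\alpha-\beta)\bar x+(\alpha+\beta)x^*$. Then
$$y-q_1=\alpha(z-x^*),\qquad q_1-q_2=\beta(r-x^*).\tag{7}$$
From $\Psi\le4$ we get $|v-x^*|,|r-x^*|\le3D$ and $|z-x^*|\le9D$. Hence $|q_1-y|\le1$ and $|q_2-y|\le4\beta D$. Define
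$$b_1=(1-\alpha)F(x)+\alpha F(x^*)-l(q_1),$$
$$b_2=(1-\alpha-\beta)F(\bar x)+(\alpha+\beta)F(x^*)-\bar l(q_2).$$
By convexity, $b_1\ge F(q_1)-l(q_1)\ge0$ and $b_2\ge F(q_2)-\bar l(q_2)$. Since $\bar l(\bar x)\le F(\bar x)$, we also have $b_2\ge\beta\eta$.

We split the change of $\Psi$ into five parts.

*(i) The step from $v$ to $v'$.* Since $2v=z+r$, this step contributes
$$-\theta\alpha\langle g,z-x^*\rangle-\theta\alpha\langle g,r-x^*\rangle+Y/2.\tag{8}$$

*(ii) The change of $F(x)$.* We have $x^+=(1-\theta)x+\theta(y-su)$ with $s=\theta G/(16K)$. Because $\theta(h+1)\le2K$ and $\theta^2G\le K^2$,
$$F(y-su)\le F(y)-sG+\tfrac12s^2(h+1)+\tfrac16s^3\le F(y)-\tfrac78sG .$$
Now use $\theta sG=Y$ and $F(y)=l(q_1)+\alpha\langle g,z-x^*\rangle$. By convexity,
$$F(x^+)-F(x)\le\theta\alpha\langle g,z-x^*\rangle+\theta\alpha\big(F(x^*)-F(x)\big)-\theta b_1-\tfrac78Y.\tag{9}$$

*(iii) The change of $F(\bar x)$.* By (4) and (7),
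$$\begin{aligned}\beta\langle g+e,r-x^*\rangle&=\bar l(q_1)-\bar l(q_2)\\&\ge(1-\alpha)\big(F(x)-F(\bar x)\big)+\beta\big(F(\bar x)-F(x^*)\big)-b_1+b_2-\frac{h+1}{K^2}.\end{aligned}$$
Multiply by $\theta\alpha/\beta$. Using (6), convexity and $F(\bar x)\ge0$, we obtain
$$F(\bar x^+)-F(\bar x)\le\theta\alpha\langle g+e,r-x^*\rangle+\theta\alpha F(x^*)+\frac{\theta\alpha}\beta(b_1-b_2)+\frac{2\alpha}\omega.\tag{10}$$

*(iv) The change of the matrix.* If an update occurs, then $h>K$ and $\theta=K/h$. Its contribution is
$$J=\sigma\,\frac{\langle w,v'-x^*\rangle^2+\langle w,r-x^*\rangle^2}{2D^2h^2}.$$
Write $v'-x^*=(v'-v)+\frac12(z-x^*)+\frac12(r-x^*)$. In the products with $z-x^*$ and $r-x^*$, replace $w$ by $Hu$ using Lemma A.1, and then apply (7). This gives
$$J\le C\sigma\Big[Y+\frac{\ell^2}{K^4}+\frac{\langle Hu,q_1-y\rangle^2}{\alpha^2D^2h^2}+\frac{\langle Hu,q_2-y\rangle^2}{\beta^2D^2h^2}\Big].$$
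Here and below, $C$ does not depend on $\omega$ or $\sigma$.

By (2) and $\ell\le1$, the second term is at most $8\alpha/\omega$. By Lemma A.2, the third is at most $8b_1/(\alpha^2D^2h)=512\,\theta b_1$.

For the fourth term, (4) gives $F(q_2)-l(q_2)\le b_2+2\ell\beta D/K^2$. By Lemma A.2, that term is at most
$$C\theta\,\frac{K+\ell\beta D}{\beta^2D^2K^2}\Big(b_2+\frac{\ell\beta D}{K^2}\Big)
=8C\,\frac{\theta\alpha}\beta\Big(\frac{\sqrt K}{\omega D}+\frac\ell{K^{3/2}}\Big)\Big(b_2+\frac{\ell\beta D}{K^2}\Big).$$
By (2), the first bracket on the right is at most $2/\omega$. Its product with $\ell D/K^2$ is $\ell/(\omega K^{3/2})+\ell^2D/K^{7/2}\le2/\omega$. Therefore a sufficiently small absolute $\sigma$ ensures
$$J\le\frac18\Big[Y+\theta b_1+\frac{\theta\alpha}\beta b_2+\frac\alpha\omega\Big].\tag{11}$$
Without an update, the contribution is zero and (11) still holds.

*(v) Step 6.* Put $\kappa=2\theta\gamma\in(0,1)$ and $m=\|v'-r\|_{M^+}$. Expanding the squares shows that this step contributes at most
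$$-\theta\alpha\langle e,r-x^*\rangle+(1-\kappa)\Big(\theta\alpha\|e\|m-\frac{\kappa m^2}{D^2}\Big)+\tfrac12\alpha^2D^2\|e\|^2 .$$
The middle term is at most $\alpha^2D^2\|e\|^2/(8\gamma)$. So the last two terms sum to at most $\alpha\beta D^2\|e\|^2\le\alpha\omega\ell^2D^2/(4K^5)$. By (2), the contribution is at most
$$-\theta\alpha\langle e,r-x^*\rangle+\frac\alpha{4\omega}.\tag{12}$$

Add (8)–(12). All inner products cancel, the coefficient of $b_1$ is negative, and that of $Y$ is $-\frac14$. The bounds $b_2\ge\beta\eta$ and $F(x^*)\le\frac18$ finish the proof. ∎

**Proof of Theorem 2.2.** Take $\sigma$ from Lemma A.3, and set
$$C_1=17+\frac{17}{\log(1+\sigma)},\qquad\omega=6C_1,\qquad n=\lceil C_1/\alpha\rceil .$$
If the method stops with $g=0$, it returns a minimizer of $F$, and we are done. Otherwise suppose, for a contradiction, that $F(x_t)>\frac12$ at all $n$ iterations.

We have $\Psi_0\le3$ and $3\alpha n/\omega\le1$. By Lemma A.3 and induction, $\Psi_t\le4$ throughout. Summing the lemma and using $\Psi\ge0$ gives
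$$\sum_t\theta_t(1+\eta_t)\le\frac{16}\alpha,\qquad\sum_tY_t\le16.\tag{13}$$
If $\sqrt{G_t}\ge\max\{K,h_t\}$, then $Y_t=KG_t/16\ge K^3/16>16$, which is impossible. So every iteration either has $\theta_t=1$ or updates $M$. By (13), at most $16/\alpha$ iterations are of the first kind.

Let $\mathcal U$ be the set of iterations with an update. The final matrix is at most $A+\sigma\sum_{t\in\mathcal U}w_tw_t^\top/h_t^2$. By the matrix determinant lemma and Hadamard's inequality,
$$(1+\sigma)^{|\mathcal U|}\det M_0\le\det A\prod_{t\in\mathcal U}\Big(1+\frac{\|w_t\|_{A^{-1}}^2}{h_t^2}\Big).$$
We have $\log\det A-\log\det M_0\le\operatorname{tr}(A-M_0)\le1/\alpha$. For $t\in\mathcal U$, (5) gives $\|w_t\|_{A^{-1}}/h_t\le\theta_t(1+\eta_t)$. Since $\log(1+a^2)\le a$ for $a\ge0$, (13) yields $|\mathcal U|\log(1+\sigma)\le17/\alpha$.

Altogether $n\le(C_1-1)/\alpha$, a contradiction. ∎

**Remark A.4.** Suppose $A=M_0$ and the matrix is never updated. Then (13) still holds. Whenever $\theta=K/h$, inequality (5) says that $\theta(1+\eta)\ge1$. Hence $n\le16/\alpha$, which is again a contradiction.

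## Appendix B. Proofs of Section 3

Write $H^*=\nabla^2f(x^*)$.

**Lemma B.1.** *Whenever Step 2 of Algorithm 2 begins, $f_\Delta(x)-f^*\le\Delta$.*

*Proof.* We have $\|\nabla^2f(x_0)-B\|\le\nu$. Hence $f(x_0)$ plus the model in Step 1 lies between $f_\Delta(x_0+s)$ and $f(x_0+s)+\frac32\nu\|s\|^2+\frac{L_2}3\|s\|^3$. Comparing with $s=x^*-x_0$ proves the claim initially.

Suppose the claim holds at the start of a restart. We check the hypotheses of Theorem 2.2, with $A=M_0+E/\lambda$ and the reference point that corresponds to $x^*$.

*Normalization.* Clearly $F\ge0$ and $F(0)\le1$, and the value at the reference point is at most $\frac1{16}$. The Hessian of $F$ is Lipschitz with constant $\ell=L_2\sqrt\Delta/\lambda^{3/2}\le1$.

*The ellipsoid.* In the original variables it consists of the points $x^*+s$ with $\|s\|^2_{B+\lambda I+E}\le\Delta$. For these points,
$$f_\Delta(x^*+s)-f^*\le\tfrac12\Big\langle\Big(H^*+\frac\Delta{4R^2}I\Big)s,s\Big\rangle+\frac{L_2}6\|s\|^3+\frac\Delta8\le\frac\Delta2+\frac\Delta6+\frac\Delta8\le\Delta .$$

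*The distance.* Put $s=x-x^*$. The induction hypothesis gives $\|x-x_0\|\le4R$, so $\|s\|\le5R$. For $t\in(0,1]$, convexity and Taylor's formula give
$$t\Delta\ge f(x^*+ts)-f^*\ge\tfrac12t^2\langle H^*s,s\rangle-\tfrac16L_2t^3\|s\|^3 .$$
Take $t=\Delta/(\lambda R^2)$. Since $L_2\sqrt\Delta\le\lambda^{3/2}$ and $\sqrt\Delta\le\sqrt\lambda R$, we get
$$\langle H^*s,s\rangle\le2\lambda R^2+\frac{125L_2\Delta R}{3\lambda}\le44\lambda R^2.\tag{14}$$
As $B\preceq H^*+\lambda I$, it follows that $\|s\|^2_{B+\lambda I}/\Delta\le94\lambda R^2/\Delta\le D^2$.

*Conditions (2).* Put $D_0=D/\omega\ge1$. Then $L_2R/\lambda=\ell D_0\le D_0$, so $\omega^2\le K\le D^2$. Next, $\omega\ell D=\omega^2L_2R/\lambda\le K^{5/2}$. Finally, $\operatorname{tr}E/\lambda\le n_\Delta(\lambda)\le D\sqrt K$.

Theorem 2.2 now gives a point with $f_{\Delta/2}-f^*\le f_\Delta-f^*\le\Delta/2$. ∎

**Proof of Theorem 3.2.** A restart costs $O(n_\Delta(\lambda))$ calls. Either $\lambda=\delta+\Delta/R^2+L_2^{2/3}\Delta^{1/3}$ or $\lambda n_\Delta(\lambda)=\tau$. Substituting in each case shows that $n_\Delta(\lambda)=O(1+T(\Delta))$, where
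$$T(\Delta)=\Big(\frac{\delta R^2}\Delta\Big)^{\frac12}+\Big(\frac{\delta^3L_2^2R^{12}}{\Delta^5}\Big)^{\frac1{10}}+\Big(\frac{L_2R^3}\Delta\Big)^{\frac25}+\Big(\frac{\tau R^2}\Delta\Big)^{\frac13}+\Big(\frac{\tau^3L_2^2R^{12}}{\Delta^5}\Big)^{\frac1{13}}.$$
Since $\Delta\le2\nu R^2$, we have $T(\Delta)\ge c$, so the additive $1$ can be dropped. Each halving of $\Delta$ multiplies $T$ by at least $2^{1/3}$. By Lemma B.1, accuracy $\varepsilon$ is therefore reached in $O(1+T(\varepsilon))$ calls. For $\varepsilon=\Lambda_kR^2/k^2$, each of the five terms of $T(\varepsilon)$ is at most $k$. ∎

Corollary 3.3 follows by setting $\delta=0$ and using $a^{3/5}b^{2/5}\le a+b$.

## Appendix C. Proofs of Section 5

The hard function is a chain of $N$ blocks with $n$ links each. Every block has an extra variable that lowers its curvature, from order $1$ at the origin to order $1/N$ at the minimizer. Additional terms keep the value large until the end of the chain is found, without revealing later coordinates.

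Fix an even convex $C^\infty$ function $\Phi$ with $\Phi(t)=|t|$ for $|t|\ge1$ and $\Phi''>0$ on $(-1,1)$. Put $\psi(t)=\frac12(\Phi(t-1)+t-1)$. Then $\psi$ is convex, vanishes for $t\le0$, and equals $t-1$ for $t\ge2$. It satisfies $0\le\psi'\le1$ and $\psi(t)\ge t-1$.

For $u\in\mathbb R^n$ and $a,X\in\mathbb R$, define the nonnegative convex functions
$$\varrho(u,a)=\Phi(\|(u,a)\|)-a,\qquad\varphi=\varrho+\tfrac12\varrho^2,\qquad\pi(X,a)=\tfrac12\Phi(2\|(X,a)\|)-a .$$
Put $X(u)=\sqrt n\sum_iu_i$. Since $\|(X,a)\|\ge(3X+4a)/5$,
$$\pi(X,a)\ge(3X-a)/5.\tag{15}$$

**Lemma C.1.** *The second and third derivatives of $\varphi$ are $O(1)$. For some absolute $c_0\in(0,1]$, the function $\varphi(u,a)-c_0n^{-2}\pi(X(u),a)$ is convex and nonnegative.*

*Proof.* Put $y=(u,a)$ and $r=\|y\|$. For $0\le j\le3$, the $j$-th derivative of $\varrho$ is $O((1+r)^{1-j})$. These bounds do not depend on $n$, because every line lies in a plane through the origin. The product rule gives the first claim.

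Let $P$ be the orthogonal projector onto $y^\perp$. We have $\nabla^2\varphi=(1+\varrho)\nabla^2\varrho+\nabla\varrho\nabla\varrho^\top$ and $\nabla^2\varrho\succeq cP/\max\{1,r\}$. Since $\varrho\ge r-a\ge0$, we also have $(1+\varrho)\max\{1,a\}\ge\max\{1,r\}$. Thus
$$\nabla^2\varphi\succeq\frac{cP}{\max\{1,a\}}+\nabla\varrho\nabla\varrho^\top.\tag{16}$$

Next, $\nabla^2\varphi\succeq cI$ whenever $|a|\le\frac12$. To see this, fix $r_0\in[\frac34,1)$ with $\Phi'(r_0)\ge\frac34$. For $r\le r_0$, we already have $\nabla^2\varrho\succeq cI$. For $r>r_0$, the radial component of $\nabla\varrho$ is $\Phi'(r)-a/r\ge\frac1{12}$, while $\|\nabla\varrho\|\le2$. Then (16) gives the bound.

Let $Q$ be the Hessian of $n^{-2}\pi(X(u),a)$. The linear map $y\mapsto(X(u),a)$ has norm $n$. There are two cases.

- If $\|(X,a)\|<\frac12$, then $|a|<\frac12$ and $Q\preceq CI$.
- Otherwise the Hessian of $\pi$ is that of the Euclidean norm. Then $Qy=0$ and $\|Q\|\le1/\|(X,a)\|$, so $Q\preceq2P/\max\{1,a\}$.

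In both cases $c_0Q\preceq\nabla^2\varphi$ for a small absolute $c_0$. The difference of the two functions is therefore convex. Its value and gradient vanish at $(0,1)$, so it is nonnegative. ∎

We now build the chain. Order its $N(n+1)$ variables as
$$s_1,\xi_1,\dots,\xi_n,\quad s_2,\xi_{n+1},\dots,\xi_{2n},\quad\dots,\quad s_N,\xi_{(N-1)n+1},\dots,\xi_{Nn}.$$
Fix the constant $\xi_0=20N/\sqrt n$. Let $u^b=(\xi_{i-1}-\xi_i)_{(b-1)n<i\le bn}$, and put
$$\zeta_b=\sqrt n\,\xi_{bn},\qquad X_b=X(u^b)=\zeta_{b-1}-\zeta_b,\qquad\pi_b=\pi(X_b,1+s_b).$$
Define
$$p_0=\frac{s_1-20N}5,\qquad p_b=\frac{3X_b+s_{b+1}-s_b-1}5-\pi_b\quad(1\le b<N),$$
$$\Gamma=\sum_{b=0}^{N-1}\psi(p_b)+N\sum_{b=1}^N\psi\Big(\psi\Big(\frac{\zeta_N}N\Big)-\frac{s_b}N\Big),\qquad
\mathcal H=\sum_{b=1}^N\varphi(u^b,1+s_b)+\frac{c_0}{n^2}\Gamma .$$

**Lemma C.2.** *Put $\Delta_0=c_0N/n^2$.*

1. *The function $\mathcal H$ is convex, and its second and third derivatives are $O(1)$.*
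2. *It attains its minimum $0$ at a point $z^*$ with $\|z^*\|^2=800N^3$. The Hessian at $z^*$ has norm at most $1/N$ and rank at most $Nn$.*
3. *If $\xi_{Nn}=0$, then $\mathcal H\ge5\Delta_0$.*
4. *At a point supported on the first $j<N(n+1)$ coordinates, the gradient is supported on the first $j+2$.*

*If $n=N^2$, the function $\hat{\mathcal H}=\frac{\Delta_0}2\psi(2\mathcal H/\Delta_0)$ has the same four properties, and $\nabla^2\hat{\mathcal H}(z^*)=0$.*

*Proof.* (1) Let $\psi^*$ be the convex conjugate of $\psi$. For $1\le b<N$,
$$\pi_b+\psi(p_b)=\sup_{0\le t\le1}\big\{(1-t)\pi_b+t(p_b+\pi_b)-\psi^*(t)\big\}.$$
This is convex because $p_b+\pi_b$ is affine. The other terms of $\Gamma$ are convex, so Lemma C.1 shows that $\mathcal H$ is convex.

Regard $\Gamma$ as a function of $(\zeta,s)$. The terms of its first sum have bounded derivatives of orders one to three, and each variable occurs in at most two of them. The $j$-th derivative of its second sum is $O(N^{2-j})$ for $j=1,2,3$. Returning to $(\xi,s)$ multiplies a $j$-th derivative by at most $n^{j/2}$. Hence the first three derivatives of $n^{-2}\Gamma$ are, respectively,
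$$O(Nn^{-3/2}),\qquad O(n^{-1}),\qquad O(n^{-1/2}).\tag{17}$$
The difference operator has norm at most $2$, so Lemma C.1 bounds the derivatives of the remaining sum.

(2) Take $\xi_i=\xi_0$ and $s_b=20N$ for all $i,b$. All terms vanish there, and every outer argument of $\psi$ is nonpositive. Only the terms $\varphi$ contribute to the Hessian. Each contributes $I/(1+20N)$ in the variables $u^b$.

(3) Use Lemma C.1, the bound $\psi(t)\ge t-1$, and (15) for the last block. The variables $s_b$ telescope, and $\sum_bX_b=20N-\zeta_N$. We obtain
$$\frac{n^2}{c_0}\mathcal H\ge\sum_{b=1}^N\pi_b+\sum_{b=0}^{N-1}\psi(p_b)\ge\frac{34N-3\zeta_N}5.\tag{18}$$
For $\zeta_N=0$, this even gives $\mathcal H\ge6\Delta_0$.

(4) The derivative of $\varphi$ in $u_i$ vanishes when $u_i=0$, and $\nabla\varphi(0,1)=0$. So the terms $\varphi$ reveal at most the next chain variable and the next variable $s_b$. If $s_{b+1}=0$, then $p_b\le0$, directly for $b=0$ and by (15) otherwise. In that case $\psi(p_b)$ has zero gradient. If $s_{b+1}\ne0$, all variables of $p_b$ are among the first $j$. Finally $\zeta_N=0$, so the second sum of $\Gamma$ has zero derivative in $\zeta_N$ and in each vanishing $s_b$.

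Now let $n=N^2$. For $\hat{\mathcal H}$, all claims except the derivative bounds follow directly from the above and the properties of $\psi$. The terms containing $\psi''$ or $\psi'''$ vanish unless $\mathcal H\le\Delta_0=c_0N^{-3}$, so consider such a point.

By (18), $\zeta_N\ge9N$. The second sum of $\Gamma$ then gives $\psi(8-s_b/N)\le1$, so $s_b\ge6N$ for every $b$. In each block we therefore have $r\ge6N$, $\|\nabla\varrho\|^2=2\varrho/r$ and $\|\nabla^2\varrho\|\le1/r$. The values of $\varrho$ over all blocks sum to at most $\Delta_0$. Together with (17), this gives
$$\|\nabla\mathcal H\|=O(N^{-2}),\qquad\|\nabla^2\mathcal H\|=O(N^{-1}).$$
The extra terms in the second and third derivatives of $\hat{\mathcal H}$ are of orders $\|\nabla\mathcal H\|^2/\Delta_0$, $\|\nabla\mathcal H\|\|\nabla^2\mathcal H\|/\Delta_0$ and $\|\nabla\mathcal H\|^3/\Delta_0^2$. All three are $O(1)$. ∎

**Proof of Theorem 5.1.** Assume $x_0=0$. Let $\mathcal G$ be a function of $m\ge2k+1$ variables, with $m=O(k)$, that has property (4) of Lemma C.2 and a minimizer $z^*$. For a $d\times m$ matrix $U$ with orthonormal columns, put
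$$f(x)=\Lambda\kappa^{-2}\mathcal G(\kappa U^\top x),\qquad\kappa=\|z^*\|/R,\qquad\Lambda=c\min\{L_1,\Lambda_k\},$$
where $c$ is sufficiently small.

We choose $U$ while the method runs. After query $i$, choose columns $2i-1$ and $2i$ orthogonal to all earlier columns and all queries so far. At the end, choose the remaining columns in the same way, and also orthogonal to $\hat x$. This is possible for $d\ge m+k+1$. By property (4), answer $i$ depends only on the first $2i$ columns. Hence all answers agree with the final function, and the last coordinate of $U^\top\hat x$ is zero.

It remains to choose $\mathcal G$, according to the largest term of $\Lambda_k$.

**Case 1.** *The largest term is $\delta_k$.* Take $m=2k+1$ and $\mathcal G=\frac12\sum_{i=1}^m(\xi_{i-1}-\xi_i)^2$ with $\xi_0=1$. The error is at least $\Lambda R^2/(2m^2)$. The Hessian of $f$ is constant, with norm at most $4\Lambda$ and rank at most $3k$.

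**Case 2.** *The largest term is $\delta_k^{3/5}(L_2R)^{2/5}$.* Then $1\le(L_2R/\delta_k)^{2/5}\le k^{1/3}$. Take $\mathcal G=\mathcal H$ with $N=\lceil(L_2R/\delta_k)^{2/5}\rceil$ and $n=\lceil2k/N\rceil$, so that $Nn\le3k$. By Lemma C.2, the error is at least $c_0\Lambda R^2/(160N^2n^2)$. The Hessian of $f$ is Lipschitz with constant $O(\Lambda N^{3/2}/R)\le L_2$. At the minimizer it has norm at most $\Lambda/N\le3c\delta_k$ and rank at most $3k$.

**Case 3.** *The largest term is $L_2R/\sqrt k$.* Take $\mathcal G=\hat{\mathcal H}$ with $N=\lceil(2k)^{1/3}\rceil$ and $n=N^2$, so that $Nn\le16k$. The bounds on the error and on the Lipschitz constant of the Hessian are as in Case 2. The Hessian at the minimizer is zero.

In all cases the gradient is Lipschitz with constant $O(\Lambda)\le L_1$, and the error is at least a constant multiple of $\Lambda R^2/k^2$. The Hessian at the minimizer has norm $O(c\delta_k)$ and rank at most $3k$. If $\delta\ge\tau/k$, its norm is at most $\delta$. Otherwise its trace is at most $\tau$. Thus Assumption 3.1 holds with $B=0$. ∎
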